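\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\Y}{\mathbb{Y}}
\newcommand{\eps}{\varepsilon}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\Av}{\operatorname{Av}}

\begin{document}
\title{\bf Limits to the Stabilization of the One-Dimensional Heat Equation by Linear Poisson Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We perturb the heat equation on an interval by a scalar Wiener term and by jumps $X\mapsto X+\Gamma X$ of finite rate $\ell$, where $\Gamma$ is a random bounded operator. If $\|\Gamma\|\le\kappa<1$, then every non-zero deterministic initial value has a finite Lyapunov exponent, and the exponent of the first eigenfunction lies at most $C_\kappa\ell^2(1+|\ln\ell|)$ below the value given by the scalar formulas of Bao and Yuan. Examples show that all exponents can be $-\infty$ for each $\kappa\ge1$, and that for some $\kappa<1$ the error term has the right order as $\ell\to0$.
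\end{abstract}

\section{Introduction}

It has long been known that multiplicative noise can make an unstable equation stable. Arnold, Crauel and Wihstutz \cite{acw} characterize the finite-dimensional linear systems for which Stratonovich noise does so; Kwieci\'nska \cite{kw} stabilizes heat equations by It\^o noise; Applebaum and Siakalli \cite{as} use L\'evy noise in finite dimension. Bao and Yuan \cite{by} pass to partial differential equations, and compute the Lyapunov exponents of a heat equation whose solution is multiplied by a number $1+\gamma(y)$ at each jump. Their stabilizing jump coefficients, like the noise coefficient in the recent paper \cite{ers}, are scalars. It is natural to ask how much is gained when $\gamma(y)$ is replaced by an operator $\Gamma(y)$, which can move energy into strongly damped modes.

An answer requires a lower bound for Lyapunov exponents, and in infinite dimension even their finiteness is a problem. For bounded perturbations of the drift, Lax \cite{lax} excludes superexponential decay by means of large spectral gaps (see also \cite{cl}), while Eden, Kalantarov and Zelik \cite{ekz} show that it occurs without such gaps. Rowan \cite{row} obtains it for advection-diffusion equations. The gap argument does not extend directly to Poisson noise, which produces arbitrarily many jumps in arbitrarily short intervals. The closest earlier work is that of Hairer and Rosati \cite{hr}. They observe that finiteness is unknown for general linear stochastic equations, and prove it on tori for smooth, translation invariant, non-degenerate Gaussian noise; see \cite{hpry} for equations driven by a stochastic fluid. We know of no such bound for general operator-valued jumps.

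Here we prove one for the interval $(0,\pi)$, a finite jump rate $\ell$ and a scalar Wiener term. The only condition on the jumps is that $I+\Gamma(y)$ be uniformly bounded and uniformly positive as a quadratic form, which holds if $\|\Gamma(y)\|\le\kappa<1$. No non-degeneracy, smoothness, commutativity or order preservation is assumed. We show that every non-zero deterministic initial value has a finite exponent. Moreover, for the first eigenfunction $e_1$, the formulas of \cite{by} with $\gamma(y)=\langle\Gamma(y)e_1,e_1\rangle$ remain lower bounds up to an error
\[
C\ell^2(1+|\ln\ell|).
\]
Thus scalar noise is optimal to first order in $\ell$. We do not determine the right order for large $\ell$, and we do not treat higher dimensions.

The proof uses the randomness of the waiting times. The solution is a Dirichlet series in each of them, and we bound the mean logarithm of such a series below by the logarithm of any one coefficient. Extracting coefficients one variable at a time is modelled on Mahler's inequality \cite{ma}, and the use of subharmonicity for Lyapunov exponents goes back to Herman \cite{he}. A waiting time of size $h$ costs about $1/h$, which just fails to be integrable. Very close pairs of jumps therefore need a separate argument, in which we follow the solution into a higher mode and later bring it back.

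Section 2 introduces the equation and gives three examples of what operator-valued jumps can do. Section 3 contains the inequalities for the semigroup at a random time. The lower bounds, Theorems \ref{th:general} and \ref{th:main}, are proved in Section 4 and compared there with the examples.

\section{Examples: Stabilization of the Heat Equation by Operator-Valued Jumps}

Let $H=L^2(0,\pi)$ be the real Hilbert space, complexified when necessary, and let $A=-\Delta$ with Dirichlet conditions. Thus $Ae_n=n^2e_n$ for an orthonormal basis $\{e_n\}_{n\ge1}$. Write $P_n$ for the orthogonal projection onto the span of $e_1,\dots,e_n$. Let $W$ be a real Wiener process and $N$ an independent Poisson random measure on $\mathbb R_+\times\Y$, whose characteristic measure $\nu$ has mass $\ell\in(0,\infty)$. Given $\alpha,\beta\in\mathbb R$, $B\in\mathcal L(H)$ and a bounded, strongly measurable $\Gamma:\Y\to\mathcal L(H)$, consider
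\begin{equation}\label{eq:spde}
dX=(\Delta X+\alpha X-BX)\,dt+\beta X\,dW+\int_\Y\Gamma(y)X(t^-)N(dt,dy)
\end{equation}
with a deterministic initial value $x_0\in H$. The choice $B=0$ gives \emph{uncompensated} noise, and $B=\int_\Y\Gamma\,d\nu$ gives \emph{compensated} noise.

Let $t_1<t_2<\cdots$ be the jump times and $y_1,y_2,\dots$ their marks. Put $t_0=0$, $\tau_k=t_{k+1}-t_k$, and
\[
J(y)=I+\Gamma(y),\qquad J_k=J(y_k),\qquad L=A+B,\qquad S(t)=e^{-tL}.
\]
The mild solution of \eqref{eq:spde} is $X(t)=\exp\{(\alpha-\beta^2/2)t+\beta W(t)\}\Phi(t)x_0$, where
\[
\Phi(t)=S(t-t_k)J_kS(\tau_{k-1})\cdots J_1S(\tau_0),\qquad t_k\le t<t_{k+1}.
\]
The number of jumps up to time $t$ is denoted by $N_t$.

\begin{definition}
The sample Lyapunov exponent of $x_0$ is
\[
\lambda(x_0)=\limsup_{t\to\infty}\frac1t\ln\|X(t)\|
=\alpha-\frac{\beta^2}2+\limsup_{t\to\infty}\frac1t\ln\|\Phi(t)x_0\|.
\]
\end{definition}

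Our lower bounds will use the following hypothesis.

\medskip
\noindent{\bf (H)} There is $a\in(0,1]$ such that $\langle J(y)x,x\rangle\ge a\|x\|^2$ and $\|J(y)\|\le1/a$ for all $x\in H$ and $y\in\Y$.
\medskip

If $\|\Gamma(y)\|\le\kappa<1$, then (H) holds with $a=1-\kappa$. Under (H), set
\begin{equation}\label{eq:Lambda}
\Lambda_0=\alpha-1-\frac{\beta^2}2-\langle Be_1,e_1\rangle+\int_\Y\ln\langle J(y)e_1,e_1\rangle\,\nu(dy).
\end{equation}
For scalar noise $\Gamma(y)=\gamma(y)I$, compensated or not, the law of large numbers gives $\lambda(x_0)\le\lambda(e_1)=\Lambda_0$ a.s. These are the formulas of \cite[Theorems 2.1 and 2.2]{by}.

We first show that, without (H), operators can do infinitely better. Part (i) is a random version of the device of permuting eigenmodes in \cite{ekz}. The divergence behind (ii) also appears for Brownian motion among Poissonian disasters \cite{fj}.

\begin{theorem}\label{th:infinite}
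Let $\ell>0$. In each of the following classes there is a noise of rate $\ell$ for which $t^{-1}\ln\|\Phi(t)\|\to-\infty$ a.s.

\noindent(i) Compensated or uncompensated noise with $\|\Gamma(y)\|=\kappa$, for any given $\kappa>1$, and $\sup_y\|J(y)^{-1}\|<\infty$.

\noindent(ii) Uncompensated noise in which each $\Gamma(y)$ is a multiplication operator of norm $1$, and $\Phi(t)e_1\ne0$ for all $t$.
\end{theorem}

\begin{proof}
(i) Enumerate the $e_n$ as $\{f_m\}_{m\in\mathbb Z}$. For $i=0,1$ define skew-symmetric orthogonal operators by
\[
R_if_m=f_{m+1},\qquad R_if_{m+1}=-f_m\qquad(m\equiv i\bmod2).
\]
Put $c=\sqrt{\kappa^2-1}$, and let $J$ take the four values $\pm cR_0,\pm cR_1$ with equal probabilities. Then $\|\Gamma\|=\kappa$, $\|J^{-1}\|=1/c$ and $\int\Gamma\,d\nu=-\ell I$.

There is a continuous-time simple random walk $Z$ such that $\Phi(t)f_m$ is a multiple of $f_{m+Z_t}$ for even $m$ and of $f_{m-Z_t}$ for odd $m$. Let $T_t$ be the largest total time that $Z$ spends at one site before time $t$. Each of these trajectories spends at most $pT_t$ in the $p$ lowest modes, so
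\[
\ln\|\Phi(t)\|\le\ell t+N_t\ln c-p^2(t-pT_t),\qquad p\ge1.
\]
Now $\E T_t^2\le\int_0^t\int_0^t\Pp(Z_r=Z_s)\,dr\,ds=O(t^{3/2})$. Hence $T_t/t\to0$ a.s. along $t=k^3$, and then along all $t$ by monotonicity. Since $p$ is arbitrary, the claim follows.

(ii) Let $J$ be multiplication by the indicator of $\mathcal O_0=(0,\pi/3)$ or of $\mathcal O_1=(2\pi/3,\pi)$, with equal probabilities. Positivity of the heat kernel gives $\Phi(t)e_1\ne0$. The Gaussian bound for this kernel and Young's inequality give
\begin{equation}\label{eq:gauss}
|\langle e^{-tA}u,v\rangle|\le e^{-1/(4t)}\|u\|\|v\|,\qquad u\in L^2(\mathcal O_0),\ v\in L^2(\mathcal O_1).
\end{equation}
Therefore $\ln\|\Phi(t)\|\le-\sum_{2k\le N_t}1_{\{J_{2k-1}\ne J_{2k}\}}/(4\tau_{2k-1})$. The summands are i.i.d. with infinite mean, which proves the claim.
\end{proof}

Close pairs of jumps improve on $\Lambda_0$ under (H) as well.

\begin{theorem}\label{th:log}
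There are an operator $\Gamma$ with $\|\Gamma\|<1$ and a constant $c_0>0$ such that, for uncompensated noise with $\Gamma(y)\equiv\Gamma$, all small $\ell$ and all $x_0$,
\[
\lambda(x_0)\le\Lambda_0-c_0\ell^2\ln(1/\ell)\quad\mbox{a.s.}
\]
\end{theorem}

\begin{proof}
Choose $u,v$ as in \eqref{eq:gauss} with $\langle u,e_1\rangle=\langle v,e_1\rangle=1$, and put
\[
Gx=\langle x,e_1\rangle u+\langle x,v-e_1\rangle e_1+p(I-P_1)x.
\]
Then $Ge_1=u$ and $G^*e_1=v$. Fix $p$ so large that $\langle Gx,x\rangle\ge\|x\|^2/2$, and take $J=cG$ with $c=1/(2\|G\|^2)$. We get $\|J-I\|^2\le1-c/2$ and $\Lambda_0=\alpha-1-\beta^2/2+\ell\ln c$.

Let $U(t)=e^te^{-tA}$, so that $\|U(t)\|=1$ and $\|U(t)-P_1\|=e^{-3t}$. The operators
\[
G_k=U(\tau_{2k}/2)\,G\,U(\tau_{2k-1})\,G\,U(\tau_{2k-2}/2)
\]
satisfy, with constants $C$ independent of $\ell\le1$,
\[
\|G_k\|\le|\langle U(\tau_{2k-1})u,v\rangle|+Ce^{-3\tau_{2k}/2}+Ce^{-3\tau_{2k-2}/2}.
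\]
The first term on the right is at most $1+Ce^{-3\tau_{2k-1}}$. On the event
\[
D_k=\{\ell\le\tau_{2k-1}\le1,\ \tau_{2k-2}\ge1/\ell,\ \tau_{2k}\ge1/\ell\},
\]
the whole right-hand side is at most $Ce^{-1/(4\tau_{2k-1})}$, by \eqref{eq:gauss}. Thus
\[
\ln\|G_k\|\le\xi_k:=C\sum_{i=2k-2}^{2k}e^{-3\tau_i/2}+\Big(C-\frac1{4\tau_{2k-1}}\Big)1_{D_k}.
\]
The sequence $\xi_k$ is bounded, stationary and $1$-dependent, and
$\E\xi_k\le C\ell-\frac14e^{-3}\ell\ln(1/\ell)$. Since
\[
e^tc^{-N_t}\|\Phi(t)\|\le C\prod_{k\ge1:\,t_{2k+1}\le t}\|G_k\|,
\]
the law of large numbers yields $\lambda(x_0)\le\Lambda_0+\frac\ell2\E\xi_1$.
\end{proof}

\section{Logarithmic Inequalities for the Semigroup at a Random Time}

From now on (H) is assumed. Constants $C$ depend only on $a$ and may change from line to line. A small number $\eps=\eps(a)\le a^2/12$ will be chosen in Lemma \ref{lem:pair}. In this section we fix an integer $n\ge1$ and numbers $b,M$ with
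\begin{equation}\label{eq:param}
\|B\|\le b,\qquad0<b\le\eps n,\qquad M\ge n,
\end{equation}
and we put $\bar h=1/(4M)$. The letter $\eta$ denotes a random variable with density $2r$ on $[0,1]$.

Let $d(z)$ be the distance from $z\in\mathbb C$ to $\{1,4,9,\dots\}$. The Neumann series shows that the spectrum of $L$ lies in $\{d\le b\}$, and that $\|(z-L)^{-1}\|\le2/d(z)$ if $d(z)\ge2b$. The Dyson series gives
\begin{equation}\label{eq:dyson}
\|S(z)-e^{-zA}\|\le e^{b|z|}-1,\qquad\re z>0.
\end{equation}
For $j\ge n$ let $\Pi_j$ be the Riesz projection of $L$ for the part of the spectrum to the left of the line $\re z=j^2+j$. Put
\[
Q_n=\Pi_n,\qquad Q_j=\Pi_j-\Pi_{j-1}\ \ (j>n),\qquad E_j=Q_jH.
\]
These projections are real and commute with $S(t)$, and $Q_iQ_j=0$ for $i\ne j$.

\begin{lemma}\label{lem:proj}
For $j\ge n$ we have $\|\Pi_j-P_j\|\le\|B\|/j$. If $j>n$ or $j=n=1$, then $E_j$ is a line, on which $L$ has a real eigenvalue $\mu_j$ with $|\mu_j-j^2|\le b$. If $Q$ is $\Pi_j$ or $Q_j$, then $\|Q\|\le2$ and
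\begin{equation}\label{eq:stay}
\langle QJ(y)x,x\rangle\ge\frac a2\|x\|^2,\qquad x\in QH.
\end{equation}
\end{lemma}

\begin{proof}
At $z=j^2+j+ir$ we have $d(z)^2=j^2+r^2$. Integrating the resolvent identity along this line gives
\[
\|\Pi_j-P_j\|\le\frac1{2\pi}\int_{\mathbb R}\frac{2\|B\|}{j^2+r^2}\,dr=\frac{\|B\|}j\le\eps.
\]
So $\Pi_j$ has rank $j$, and the statement on $E_j$ follows. Finally, $Q$ is within $2\eps$ of an orthogonal projection. Hence $\|Q^*x-x\|\le4\eps\|x\|$ for $x\in QH$, and $\langle Jx,Q^*x\rangle\ge(a-4\eps/a)\|x\|^2$.
\end{proof}

In particular $\Pi_j\to I$ strongly. The next lemma is an estimate of M\"untz type. For $B=0$ such estimates are classical \cite{fr,be}, and the proof uses the Carleman transform of a mean periodic function \cite{ka}. We include it because we need constants that are uniform in $B$.

\begin{lemma}\label{lem:muntz}
Let $u,v\in H$, $f(t)=\langle S(t)u,v\rangle$, $s\ge0$, $0<\delta\le\bar h$ and $\sigma=\max_{[s,s+\delta]}|f|$. Then
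\begin{align}
|f(t)|&\le e^{C/\delta}\sigma&&\mbox{if }\re t\ge s+2\delta,\ |t-s|\le1/M,\label{eq:ma}\\
|\langle Q_ju,v\rangle|&\le j^3e^{C/\delta}e^{(j^2+2b)(s+\delta)}\sigma&&\mbox{if }j\ge n.\label{eq:mb}
\end{align}
\end{lemma}

\begin{proof}
Since $A^{-1}$ is of trace class, both $D(z)=\det(I+(B-z)A^{-1})$ and $D(z)(z-L)^{-1}$ are entire; see \cite[Chapters 3 and 5]{si} for Fredholm determinants. We have
\[
|D(z)|\le\prod_{k\ge1}\Big(1+\frac{b+|z|}{k^2}\Big)\le e^{\pi\sqrt{b+|z|}}.
\]
By Cauchy's inequality on $|z|=k^2$, the Taylor coefficients of $D$ satisfy $|d_k|\le e^{\pi\sqrt b}e^{\pi k}/(k!)^2$.

For a lower bound, write
\[
D(z)=\frac{\sin\pi\sqrt z}{\pi\sqrt z}\det\big(I+B(A-z)^{-1}\big).
\]
If $d(z)\ge2b$, then $B(A-z)^{-1}$ has norm at most $1/2$ and trace norm at most $b\sum_k|k^2-z|^{-1}\le\frac12+7b$. So the last determinant has modulus at least $e^{-1-14b}$. Using $|\sin\pi w|\ge2\operatorname{dist}(w,\mathbb Z)$, we obtain
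\begin{equation}\label{eq:Dlow}
|D(z)|\ge\frac{e^{-14b}\min\{d(z),1\}}{C(1+|z|)},\qquad d(z)\ge2b.
\end{equation}

Let $\varphi(t)=\exp\{-c/t-c/(\delta-t)\}$ on $(0,\delta)$, with $c=6e^\pi$. Then $\int\varphi\ge e^{-C/\delta}$. For $t\le\delta/2$, Cauchy's inequality on $|z-t|=t/2$ gives
\[
|\varphi^{(k)}(t)|\le k!\,(2/t)^ke^{-2c/(3t)}\le(k!)^2(3/c)^k,
\]
and by symmetry the last bound holds on all of $(0,\delta)$. So $\psi=\sum_kd_k\varphi^{(k)}$ converges uniformly and $|\psi|\le2e^{\pi\sqrt b}$. Its Laplace transform is $\hat\psi(z)=\int_0^\delta e^{-zt}\psi(t)\,dt=D(z)\hat\varphi(z)$.

As $\hat\psi(z)(z-L)^{-1}$ is entire, the operator $\int_0^\delta\psi(t)S(t)\,dt$ vanishes on each $\Pi_jH$, and therefore on $H$. Integrating the identity
\[
(S(t)-e^{-zt})(z-L)^{-1}=\int_0^te^{-z(t-r)}S(r)\,dr
\]
against $\psi$, we find that $R(z)=\langle(z-L)^{-1}S(s)u,v\rangle$ satisfies
\[
D(z)\hat\varphi(z)R(z)=-\int_0^\delta\psi(t)\int_0^te^{-z(t-r)}f(s+r)\,dr\,dt.
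\]
In the half-strip $\Sigma=\{\re z\ge-2M,\ |\im z|\le2M\}$ we have $\delta|\im z|\le1/2$, and so $\re\hat\varphi(z)\ge\frac12e^{-\delta\re z}\int\varphi$. Since $b\le M\le1/(4\delta)$, it follows from \eqref{eq:Dlow} that
\begin{equation}\label{eq:R}
|R(z)|\le\frac{1+|z|}{\min\{d(z),1\}}\,e^{C/\delta+\delta\re z}\sigma,\qquad z\in\Sigma,\ d(z)\ge2b.
\end{equation}

Now $f(t)=\frac1{2\pi i}\int_{\partial\Sigma}e^{-(t-s)z}R(z)\,dz$. For $t$ as in \eqref{eq:ma} we have $|e^{-(t-s)z}|\le Ce^{-2\delta\re z}$ on $\partial\Sigma$, so \eqref{eq:R} gives \eqref{eq:ma}.

Similarly, $\langle\Pi_ju,v\rangle=\frac1{2\pi i}\oint e^{sz}R(z)\,dz$ along the boundary of the union of the discs $|z-k^2|\le2b$, $1\le k\le j$. This contour has length at most $4\pi bj$. On it $d(z)\ge2b$ and $|z|\le j^2+2b$. Thus \eqref{eq:R} gives \eqref{eq:mb} for $\Pi_j$, and hence for $Q_j$.
\end{proof}

We also need a standard form of Harnack's inequality.

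\begin{lemma}\label{lem:harnack}
There is an absolute constant $C_0$ with the following property. If $c\in\mathbb R$ and $U\ge0$ is superharmonic in $|z-c|<2r$, then
\[
\frac1{2r}\int_{c-r}^{c+r}U(t)\,dt\le C_0\inf_{|z-c|\le r}U(z).
\]
\end{lemma}

\begin{proof}
Take $c=0$ and $r=1$. By the Riesz decomposition it suffices to treat non-negative harmonic functions and Green functions with pole $w$. Harnack's inequality covers the former, and the latter if $|w|\ge3/2$. For $|w|<3/2$ the integral is bounded and the infimum is bounded away from zero, uniformly in $w$.
\end{proof}

The main result of this section replaces the semigroup by a spectral projection inside a logarithm. It is essential that the price does not depend on $T$ or $u$.

\begin{theorem}\label{th:cut}
Let $T\in\mathcal L(H)$ and $u\in H$.

\noindent(i) For $s\ge0$, $0<h\le\bar h$ and $j\ge n$,
\[
\E\ln\|TS(s+h\eta)u\|\ge\ln\|TQ_ju\|-(j^2+2b)(s+3h)-3\ln j-\frac Ch.
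\]

\noindent(ii) Let $n=1$ and $M\le2$. If $s$ is exponential with parameter $\ell$ and independent of $\eta$, then
\[
\E\ln\|TS(s+\bar h\eta)u\|\ge\ln\|TQ_1u\|-\mu_1\E(s+\bar h\eta)-C\ell.
\]
\end{theorem}

\begin{proof}
We may assume $TQ_ju\ne0$, where $j=1$ in (ii). Put $v=T^*TQ_ju/\|TQ_ju\|$ and $f(t)=\langle S(t)u,v\rangle$. Then $|f(t)|\le\|TS(t)u\|$ and $\langle Q_ju,v\rangle=\|TQ_ju\|$, so it suffices to estimate $\E\ln|f|$.

(i) Fix $\rho\in(\frac12,1)$ with $2C_0(1-\rho^6)\le1$. Let $r_i=h\rho^i$ and
\[
m_i=\ln\max\{|f(s+z)|:r_i\le\re z\le3h,\ |\im z|\le h\},\qquad i\ge-1.
\]
By \eqref{eq:mb}, applied on $[s+2h,s+3h]$, we have $m_{-1}>-\infty$, and it is enough to prove
\begin{equation}\label{eq:goal}
\E\ln|f(s+h\eta)|\ge m_{-1}-C/h.
\end{equation}
Normalize $f$ so that $m_{-1}=0$. The sequence $m_i$ is then non-negative, non-decreasing and bounded.

For $i\ge0$ the interval $I_i=[r_{i+1},r_i]$ has length $\delta_i=h\rho^i(1-\rho)$, and it contains $h\eta$ with probability $w_i=\rho^{2i}(1-\rho^2)$. Since $r_{i+1}+2\delta_i\le r_{i-1}$, inequality \eqref{eq:ma} gives
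\[
\max_{t\in I_i}\ln|f(s+t)|\ge m_{i-1}-C/\delta_i.
\]
The function $m_{i+2}-\ln|f(s+z)|$ is non-negative and superharmonic in the disc of radius $\delta_i$ concentric with $I_i$. The density of $h\eta$ on $I_i$ is at most $2w_i/\delta_i$. Hence Lemma \ref{lem:harnack} yields
\[
\E\big[\ln|f(s+h\eta)|;\,h\eta\in I_i\big]\ge w_im_{i+2}-2C_0w_i\big(m_{i+2}-m_{i-1}+C/\delta_i\big).
\]
Sum over $i\ge0$. As $\sum w_im_{i-1}\ge\rho^6\sum w_im_{i+2}$, the terms containing $m$ have a non-negative sum, by the choice of $\rho$. Since $\sum w_i/\delta_i\le C/h$, this proves \eqref{eq:goal}.

(ii) Write
\[
F(t)=\frac{e^{\mu_1t}f(t)}{\langle Q_1u,v\rangle}=\sum_{j\ge1}c_je^{-g_jt},\qquad g_j=\mu_j-\mu_1.
\]
Here the $c_j$ are bounded, $c_1=1$, and $g_j\ge j^2/2$ for $j\ge2$. For fixed $r\ge0$ let $\mathcal I(r)=\E\ln|F(r+\bar h\eta)|$. Apply (i) with $s=0$, the vector $S(r)u$ and the operator $\langle\cdot,v\rangle e_1$. This gives a constant $C_1$ with
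\[
\mathcal I(r)\ge\ln|c_j|-g_jr-C_1j^2,\qquad j\ge1.
\]
In particular $\mathcal I\ge-C_1$.

Let $r_*=\sup_{j\ge2}g_j^{-1}\ln|c_j|\in[-\infty,\infty)$. If $r<r_*-2C_1$, the last display shows that $\mathcal I(r)\ge0$. If $t\ge r\ge r_*+1$, then
\[
|F(t)-1|\le\sum_{j\ge2}e^{-j^2(r-r_*)/2}\le2e^{-2(r-r_*)}\le\tfrac12,
\]
and so $\mathcal I(r)\ge-4e^{-2(r-r_*)}$. The negative part of $\mathcal I$ therefore has integral at most $C$ over $\mathbb R_+$. The density of $s$ is at most $\ell$, so $\E\,\mathcal I(s)\ge-C\ell$.
\end{proof}

For very short waiting times we need a bound better than $C/h$. Regard the integers $j\ge n$ as vertices of a directed graph. Call the edge $i\to i'$, $i\ne i'$, \emph{open for $y$} if
\[
\|Q_{i'}J(y)Q_i\|\ge\eps(ii')^{-2}.
\]
For $n\le j\le K$, let $\mathcal R(y,j,K)$ consist of $j$ and of all vertices from which $j$ can be reached inside $[n,K]$ along edges open for $y$.

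\begin{lemma}\label{lem:pair}
If $\eps=\eps(a)$ is small enough, the following holds. Let $x\in E_j$ be a unit vector, $K\ge j/\eps$ an integer, $0<h\le K^{-2}$ and $y,y'\in\Y$. Then
\[
\E\ln\max_{i\in\mathcal R(y',j,K)}\|Q_iJ(y')S(h\eta)J(y)x\|\ge-\ln K-\frac C{K^2h}.
\]
\end{lemma}

\begin{proof}
Write $J=J(y)$, $J'=J(y')$ and $\mathcal R=\mathcal R(y',j,K)$. Let $F$ be the sum of the operators $Q_{i'}J'Q_i$ over $i'\in\mathcal R$ and $i\in[n,K]\setminus\mathcal R$. None of these edges is open, so $\|F\|\le3\eps\le a/4$. By \eqref{eq:stay}, the operator $\hat J=\Pi_KJ'-F$ is invertible on $\Pi_KH$, with $\|\hat J^{-1}\|\le4/a$.

The finite-dimensional space $\bigoplus_{i\in[n,K]\setminus\mathcal R}E_i$ is invariant under $\hat J$, hence under $\hat J^{-1}$. Therefore $G=Q_j\hat J^{-1}\Pi_K$ satisfies
\[
\|G\|\le16/a,\qquad G=\sum_{i\in\mathcal R}GQ_i,\qquad GJ'\Pi_K=Q_j+GF.
\]
For $g(z)=GJ'S(z)Jx$ we deduce that
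\begin{equation}\label{eq:g}
\|g(t)\|\le\frac{16K}a\max_{i\in\mathcal R}\|Q_iJ'S(t)Jx\|.
\end{equation}

Put $t_*=1/(\eps K^2)$. Then $j^2t_*\le\eps$, $bt_*\le\eps$ and $e^{-K^2t_*}\le\eps$. By \eqref{eq:dyson} and Lemma \ref{lem:proj}, both $\|(I-\Pi_K)S(t_*)\|$ and $\|Q_j(S(t_*)-I)\|$ are at most an absolute multiple of $\eps$. Thus $\|g(t_*)-Q_jJx\|\le C_2\eps$, where $C_2$ depends on $a$ but not on $\eps$. We now fix $\eps$ with $C_2\eps\le a/4$. Then \eqref{eq:stay} gives $\|g(t_*)\|\ge a/4$.

In the disc $|z-t_*|<t_*$ we have $\|g\|\le C_3$ for a constant $C_3\ge1$. So $U=\ln(C_3/\|g\|)$ is non-negative and superharmonic there, and $U(t_*)\le C$. Let $0<r\le h$, and note that $h\le t_*/2$. The mean of $U$ on the circle $|z-t_*|=t_*-r$ is at most $C$. An arc of length $r$ of this circle lies in $|z-r|\le r/2$, so $U\le Ct_*/r$ at some point of that arc. Lemma \ref{lem:harnack}, in the disc $|z-r|<r$, gives
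\[
\int_{r/2}^rU(t)\,dt\le Ct_*.
\]
Multiplying by $2r/h^2$ and summing over $r=2^{-i}h$, $i\ge0$, we get $\E U(h\eta)\le Ct_*/h$. Together with \eqref{eq:g}, this proves the lemma.
\end{proof}

\section{Limits to Stabilization by Linear Poisson Noise}

To apply Section 3 we write the waiting times in the form $s+h\eta$.

\begin{lemma}\label{lem:mix}
Let $\ell\le M$. There is a random pair $(s,h)$, independent of $\eta$, such that $s+h\eta$ is exponential with parameter $\ell$ and:

\noindent(i) $0<h\le\bar h$, and the law of $h$ has a density bounded by $2\ell$ on $(0,\bar h)$;

\noindent(ii) $s=0$ if $h<\bar h$, while given $h=\bar h$ the variable $s$ is exponential with parameter $\ell$.
\end{lemma}

\begin{proof}
Let $\chi(t)=\int_0^{t\wedge\bar h}re^{\ell r}dr\big/\int_0^{\bar h}re^{\ell r}dr$. The function $\ell e^{-\ell t}\chi(t)$ is a multiple of the density of $s+\bar h\eta$ with $s$ exponential. The remainder $w(t)=\ell e^{-\ell t}(1-\chi(t))$ is non-increasing and vanishes for $t\ge\bar h$. For $t<\bar h$,
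\[
w(t)=\int_t^{\bar h}\frac{2t}{h^2}\cdot\frac{w(h)-hw'(h)}2\,dh.
\]
So we may give $h$ the density $(w-hw')/2$ on $(0,\bar h)$. Since $\ell\bar h\le1/4$, this density is at most $\frac\ell2(1+\frac14+2e^{1/4})\le2\ell$.
\end{proof}

When $n=1$, define $q(y)$ by $Q_1J(y)Q_1=q(y)Q_1$. By Lemma \ref{lem:proj}, $a/2\le q(y)\le2/a$.

\begin{theorem}\label{th:general}
Assume (H). Let $n\ge1$ be an integer with $\|B\|\le\eps n$, and let $\Pi_nx_0\ne0$.

\noindent(i) Almost surely,
\[
\lambda(x_0)\ge\alpha-\frac{\beta^2}2-n^2-2\|B\|-C\ell(n+\ell)\ln(2n).
\]

\noindent(ii) If $n=1$ and $\ell\le1$, then almost surely
\[
\lambda(x_0)\ge\alpha-\frac{\beta^2}2-\mu_1+\int_\Y\ln q\,d\nu-C\ell^2\ln(2/\ell).
\]
\end{theorem}

\begin{proof}
Take $M=n+\ell$ and $b=\max\{\|B\|,\eps\ell/M\}$, so that \eqref{eq:param} holds. The claims concern only the law of $\Phi$. By Lemma \ref{lem:mix} we may therefore assume that $\tau_k=s_k+h_k\eta_k$, where all the $(s_k,h_k)$, $\eta_k$ and $y_k$ are independent. Put
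\[
\theta=\min\{\ell,1\},\qquad h_*=\theta\bar h/2,\qquad K_k=\lfloor(h_*/h_k)^{1/5}\rfloor.
\]
If $K_k\ge1$, then $s_k=0$ and $h_k\le K_k^{-2}$. The bound on the density of $h_k$ gives
\begin{equation}\label{eq:K}
\Pp(K_k\ge1)\le\tfrac14,\qquad\E K_k^4\le10\ell h_*,\qquad\E\big[(K_k^2h_k)^{-1};K_k\ge1\big]\le20\ell.
\end{equation}

\medskip\noindent\emph{Step 1: a path through the modes.}
Let $p(i,i')$ be the probability that $i\to i'$ is open for $y_1$, and give this edge the length $i^2/p(i,i')\in[i^2,\infty]$. Let $V(j)$ be the distance from $j$ to $n$, with $V(n)=0$. Only finitely many paths ending at $n$ have length below a given number. So if $j>n$ and $V(j)<\infty$, we can fix a vertex $j^+$ with
\[
V(j)=V(j^+)+j^2/p(j,j^+).
\]

We declare each index $k\ge0$ to be either \emph{cut} or \emph{kept}, and define vertices $j_k$ and vectors $z_k$. The index $0$ is cut, $j_0=n$ and $z_0=Q_nx_0$. An index $k\ge1$ is kept if and only if
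\[
k-1\mbox{ is cut},\qquad\eps K_k\ge j_{k-1},\qquad h_k<h_{k+1}.
\]
The vertex $j_k$ is chosen as follows.
\begin{itemize}
\item[(a)] If $k-1$ is kept, $j_k$ is the least maximizer of $\|Q_iJ_kz_{k-1}\|$ over $i\in\mathcal R(y_k,j_{k-1},K_{k-1})$.
\item[(b)] If $k-1$ is cut, $\eps K_k<j_{k-1}$, $j_{k-1}>n$, and $j_{k-1}\to j_{k-1}^+$ is open for $y_k$, then $j_k=j_{k-1}^+$.
\item[(c)] Otherwise $j_k=j_{k-1}$.
\end{itemize}
Finally,
\[
z_k=Q_{j_k}J_kz_{k-1}\ \mbox{ if $k$ is cut},\qquad z_k=S(\tau_k)J_kz_{k-1}\ \mbox{ if $k$ is kept}.
\]

Almost surely no edge with $p=0$ is ever open. Hence $V(j_k)<\infty$ by induction, and (b) makes sense. We record three further facts. If $k$ is kept, then $j_k=j_{k-1}$ and both $k-1$ and $k+1$ are cut. The vertex $j_k$ is measurable for $\mathcal G_k=\sigma(y_i,h_i,\eta_i:1\le i\le k)$. Neither the status of $k$, nor $j_k$, nor $z_{k-1}$ involves $(s_k,\eta_k)$.

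\medskip\noindent\emph{Step 2: the path stays in low modes.}
Let $k\ge1$. From $j_k$ to $j_{k+1}$ the value of $V$ can rise only under (a). By the definition of $\mathcal R$, the rise is at most the total length of the edges in $[n,K_k]$ that are open for $y_{k+1}$. Since $y_{k+1}$ is independent of $K_k$, this length has mean at most
\[
\E\sum_{i,i'\le K_k}i^2\le\E K_k^4.
\]
On the $\mathcal G_k$-measurable event $D_k=\{j_k>n,\ \eps K_k<j_k\}$ the index $k$ is cut. On $D_k$, rule (b) applies at index $k+1$ with conditional probability at least $\frac12p(j_k,j_k^+)$, by \eqref{eq:K}. Consequently,
\[
\E V(j_{k+1})\le\E V(j_k)-\tfrac12\E[j_k^2;D_k]+\E K_k^4.
\]
Moreover $j_1=n$, and $j_k^2\le K_k^4$ whenever $\eps K_k\ge j_k$. Fix $m\ge1$ and write $\Av\xi_k=m^{-1}\sum_{k=1}^m\E\xi_k$. Summing over $k$ gives
\begin{equation}\label{eq:low}
\Av\big(j_k^21_{\{j_k>n\}}\big)\le3\,\E K_1^4\le4\theta\ell/M.
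\end{equation}
By Jensen's inequality, $\Av\ln j_k$ and $\Av\ln j_{k-1}$ are at most $\ln(3n)$.

If $k\ge1$ is cut, then $h_{k-1}\le h_k$, or $h_{k+1}\le h_k$, or $h_k>h_*(2j_{k-1}/\eps)^{-5}$. For the first two cases we use
\[
\E[h_k^{-1};h_{k\pm1}\le h_k<\bar h]\le4\ell^2\bar h\le\ell.
\]
As $h_k$ is independent of $j_{k-1}$, the third case contributes at most $2\ell\,\E\ln\big(2\theta^{-1}(2j_{k-1}/\eps)^5\big)$ on $\{h_k<\bar h\}$. Hence
\begin{equation}\label{eq:short}
\Av\big(h_k^{-1}1_{\{k\ {\rm cut},\ h_k<\bar h\}}\big)\le C\ell\ln(2n/\theta).
\end{equation}

\medskip\noindent\emph{Step 3: the size of $z_m$.}
Suppose that $k-1$ and $k$ are both cut. Under (c) we use \eqref{eq:stay}. Under (b) the edge is open and $E_{j_{k-1}}$ is a line. In either case,
\[
\ln\|z_k\|-\ln\|z_{k-1}\|\ge-C-2\ln(j_{k-1}j_k).
\]
If $k$ is kept, apply Lemma \ref{lem:pair} conditionally on all variables except $\eta_k$. With \eqref{eq:K}, this gives
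\[
\E\big[\ln\|z_{k+1}\|-\ln\|z_{k-1}\|;\ k\mbox{ kept}\big]\ge-C\ell.
\]
By induction, these bounds also show that all $z_k$ are a.s. non-zero. If $m$ itself is kept, we complete the last pair by using $\|z_m\|\ge\frac a2\|z_{m+1}\|$. Thus
\begin{equation}\label{eq:z1}
\E\ln\|z_m\|\ge\ln\|z_0\|-C-CmM\ln(2n).
\end{equation}

In case (ii) we can be more precise. If $k-1$ and $k$ are cut and $j_{k-1}=j_k=1$, then $z_k=q(y_k)z_{k-1}$. By \eqref{eq:K} and \eqref{eq:low}, the mean number of other indices $k\le m$ is at most $Cm\ell^2$, and $\Av\ln(j_{k-1}j_k)\le C\ell^2$. Since $\ln q$ is bounded,
\begin{equation}\label{eq:z2}
\E\ln\|z_m\|\ge\ln\|z_0\|-C+\frac m\ell\int_\Y\ln q\,d\nu-Cm\ell.
\end{equation}

\medskip\noindent\emph{Step 4: comparison with the solution.}
For $0\le k\le m$ put
\[
T_k=S(\tau_m)J_m\cdots S(\tau_{k+1})J_{k+1},\qquad Z_k=\ln\|T_kz_k\|,
\]
with $T_m=I$. The positive parts of the $Z_k$ are integrable, and
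\[
Z_{k-1}=\ln\|T_kS(\tau_k)J_kz_{k-1}\|.
\]
If $k$ is kept, then $Z_{k-1}=Z_k$, and we set $c_k=0$. If $k$ is cut, we condition on all variables except $(s_k,\eta_k)$. This fixes $T_k$, $J_kz_{k-1}$ and $j_k$, so Theorem \ref{th:cut}(i) applies. We obtain $\E Z_{k-1}\ge\E Z_k-\E c_k$, where for cut $k$
\[
c_k=(j_k^2+2b)\big(\ell^{-1}1_{\{h_k=\bar h\}}+3\bar h\big)+3\ln j_k+C/h_k.
\]
By \eqref{eq:low} and \eqref{eq:short},
\begin{equation}\label{eq:c1}
\Av c_k\le\frac{n^2+2b}\ell+CM\ln(2n).
\end{equation}

In case (ii), Theorem \ref{th:cut}(ii) lets us take instead $c_k=\mu_1\E[\tau_k\,|\,h_k]+C\ell$ on $\{j_k=1,\ h_k=\bar h\}$. On $\{j_k>1,\ h_k=\bar h\}$ we have $c_k\le Cj_k^2/\ell$. For cut $k$ with $h_k<\bar h$ we have $c_k\le Cj_k^21_{\{j_k>1\}}+C/h_k$. Since now $\theta=\ell$, it follows from \eqref{eq:low} and \eqref{eq:short} that
\begin{equation}\label{eq:c2}
\Av c_k\le\frac{\mu_1}\ell+C\ell\ln(2/\ell).
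\end{equation}

Finally, $\Phi(t_{m+1}^-)x_0=T_0S(\tau_0)x_0$. One more application of Theorem \ref{th:cut}(i) gives
\[
\E\big[\ln\|\Phi(t_{m+1}^-)x_0\|\,\big|\,s_0,h_0\big]\ge\E Z_0-c_0\ge\E\ln\|z_m\|-m\Av c_k-c_0,
\]
where $c_0=c_0(s_0,h_0)$ is finite and does not depend on $m$. Let
\[
\Theta=\frac{n^2+2b}\ell+CM\ln(2n)\quad\mbox{or}\quad
\Theta=\frac1\ell\Big(\mu_1-\int_\Y\ln q\,d\nu\Big)+C\ell\ln\frac2\ell
\]
in case (i) or (ii), respectively. By \eqref{eq:z1}--\eqref{eq:c2}, the last conditional expectation is at least $-m\Theta-O(1)$ as $m\to\infty$.

\medskip\noindent\emph{Step 5: the almost sure bound.}
Let $\lambda^*(x)=\limsup_mm^{-1}\ln\|\Phi(t_{m+1}^-)x\|$. The variables
\[
m^{-1}\big(\ln\|\Phi(t_{m+1}^-)x\|-bt_{m+1}\big)
\]
are uniformly bounded above, and $t_m/m\to1/\ell$ a.s. So Fatou's lemma and Step 4 give
\begin{equation}\label{eq:mean}
\E\lambda^*(x)\ge-\Theta\qquad\mbox{whenever }\Pi_nx\ne0.
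\end{equation}
If $\Pi_nx\ne0$, then $\Pi_nJ_1\Pi_nx\ne0$ by \eqref{eq:stay}. Theorem \ref{th:cut}(i), with $T=\Pi_nJ_1$, then shows that $\Pi_nJ_1S(\tau_0)x\ne0$ a.s. By induction, $\Pi_n\Phi(t_k)x_0\ne0$ a.s. for all $k$.

Restarting at time $t_k$, we deduce from \eqref{eq:mean} that
\[
\E[\lambda^*(x_0)\,|\,t_1,y_1,\dots,t_k,y_k]\ge-\Theta,\qquad k\ge1.
\]
By martingale convergence, $\lambda^*(x_0)\ge-\Theta$ a.s. Hence $\lambda(x_0)\ge\alpha-\beta^2/2-\ell\Theta$ a.s. Since $b\le\|B\|+\ell$, both assertions follow.
\end{proof}

We can now compare arbitrary linear jumps with scalar ones.

\begin{theorem}\label{th:main}
Consider \eqref{eq:spde} on $(0,\pi)$, with a finite jump rate $\ell$, and assume (H).

\noindent(i) For every $B\in\mathcal L(H)$ and every $x_0\ne0$, the exponent $\lambda(x_0)$ is a.s. bounded below by a finite non-random number.

\noindent(ii) If $B=0$ or $B=\int_\Y\Gamma\,d\nu$, then, with $\Lambda_0$ as in \eqref{eq:Lambda} and $C$ depending only on $a$,
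\[
\lambda(e_1)\ge\Lambda_0-C\ell^2(1+|\ln\ell|)\quad\mbox{a.s.}
\]
\end{theorem}

\begin{proof}
(i) Since $\Pi_nx_0\to x_0$, Theorem \ref{th:general}(i) applies for large $n$.

(ii) Here $\|B\|\le2\ell/a$. Take $n=\lceil2\ell/(a\eps)\rceil$, and note that $\Pi_ne_1\ne0$ by Lemma \ref{lem:proj}.

If $n>1$, then $\ell>a\eps/2$. So $n\le C\ell$ and $|\Lambda_0-\alpha+\beta^2/2|\le C\ell^2$, and the claim follows from Theorem \ref{th:general}(i).

If $n=1$, then $\ell\le1$. The eigenvector $\phi=Q_1e_1$ satisfies $\|\phi-e_1\|\le\|Q_1-P_1\|\le\|B\|$. Pairing $L\phi=\mu_1\phi$ and $Q_1J(y)\phi=q(y)\phi$ with $e_1$, we find
\begin{align*}
\mu_1&=1+\frac{\langle B\phi,e_1\rangle}{\langle\phi,e_1\rangle}=1+\langle Be_1,e_1\rangle+O(\ell^2),\\
\ln q(y)&=\ln\langle J(y)e_1,e_1\rangle+O(\ell),
\end{align*}
with constants depending only on $a$. Theorem \ref{th:general}(ii) completes the proof.
\end{proof}

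\begin{example}
Fix $\kappa\in(0,1)$ and allow all coefficients with $\|\Gamma(y)\|\le\kappa$. Put $r_\kappa=-\ln(1-\kappa)$ for uncompensated noise and $r_\kappa=-\ln(1-\kappa)-\kappa$ for compensated noise. The scalar choice $\Gamma=-\kappa I$ makes all exponents negative if
\[
\alpha-1-\frac{\beta^2}2<r_\kappa\ell.
\]
On $[-\kappa,\kappa]$, both $\ln(1+\gamma)$ and $\ln(1+\gamma)-\gamma$ are smallest at $\gamma=-\kappa$. So, by Theorem \ref{th:main}(ii), no choice of operators can give $\lambda(e_1)<0$, even with positive probability, unless
\[
\alpha-1-\frac{\beta^2}2<r_\kappa\ell+C_\kappa\ell^2(1+|\ln\ell|).
\]
\end{example}

\begin{remark}
By Theorem \ref{th:infinite}, the restriction $\kappa<1$ cannot be relaxed. In both of its examples $\langle J(y)x,x\rangle\ge0$, so non-negativity cannot replace the uniform positivity in (H). By Theorem \ref{th:log}, the error in Theorem \ref{th:main}(ii) cannot in general be replaced by $o(\ell^2\ln(1/\ell))$ as $\ell\to0$. The bound in Theorem \ref{th:main}(i) must depend on $x_0$, since $\lambda(e_n)=\Lambda_0+1-n^2$ for scalar noise.
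\end{remark}

\end{document}
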